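# A short proof and a correction of the error theorem for stratified optimal resampling

Claude

*Autonomous unpublished manuscript*

**Summary.** Fearnhead and Liu showed that stratified optimal resampling with threshold $\alpha$ has Kolmogorov–Smirnov error at most $\alpha$, and that its worst error is no larger than that of optimal resampling or rejection control. We derive both results, in stronger forms, from one telescoping identity. Their theorem also asserts that an algorithm with error at most $\alpha$ must keep every particle of weight above $\alpha$. We prove this for unbiased algorithms that leave each weight unchanged or set it to $\alpha$ or 0, the setting that is described just before their theorem. For arbitrary algorithms we show that the assertion is false, and that survival is guaranteed above the sharp threshold $2\alpha$. The identity also gives a short proof of their error bound for normalized stratified rejection control.

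*Keywords*: Kolmogorov–Smirnov distance; Particle filtering; Rejection control; Stratified sampling

## 1. Introduction

Resampling limits the cost of a particle filter by replacing a discrete distribution with one that has fewer support points. For ordered particles, such as changepoint times, the error can be measured by the largest change in the distribution function. Fearnhead and Liu (2007) introduced stratified optimal resampling (SOR) for this situation. Their theorem 1 bounds its worst error by the resampling threshold $\alpha$, and makes two further assertions:

(a) any algorithm meeting this bound passes on, without resampling, every particle heavier than $\alpha$;

(b) SOR is at least as good in this respect as the optimal resampling (OR) of Fearnhead and Clifford (2003) and the rejection control (RC) of Liu *et al.* (1998).

We give a simpler proof, based on the observation that *the error of SOR is the change in the algorithm's own counter*. The counter never leaves $(0,\alpha]$, which proves the bound. The bound then implies assertion (b), because a competitor's error has mean 0 and differs from that of SOR by a multiple of $\alpha$.

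The original proof is itself brief. It extracts and relabels the light particles, uses an integer part formula for their cumulative weights (stated without derivation) and compares the sets of possible outputs of the three algorithms. We need none of these steps. The saving is greatest for the companion bound for stratified rejection control (SRC), where one line of algebra replaces a case analysis.

Assertion (a) needs a qualification, as the theorem does not name a class of algorithms. The paragraph before it considers unbiased algorithms whose output weights are the input weight, $\alpha$ or 0. In that setting we prove the whole theorem. If assertion (a) is read as covering arbitrary algorithms then we do not prove it, because it is false: the stratified resampling of Kitagawa (1996) is a counterexample with three particles. We prove a sharp replacement.

Our ingredients are not new. SOR is a form of systematic sampling (Madow, 1949; Carpenter *et al.*, 1999), which Szegedy and Thorup (2007) studied with the same threshold. Bolić *et al.* (2004) implemented systematic resampling through a recursively updated counter, and telescoping a bounded state variable is the standard analysis of sigma–delta quantization (Daubechies and DeVore, 2003). Roundings with error less than one unit on every interval were studied by Doerr (2004, 2006). It is also well known that an integer variable with a given mean is most concentrated when it takes two adjacent values; Cohen *et al.* (2011) used this for range sums. For equal output weights, Gerber *et al.* (2019) gave Kolmogorov distance bounds for ordered resampling, and Li *et al.* (2022) proved optimality results for variance and energy distance. Our contribution is to assemble these ideas into a proof of Fearnhead and Liu's theorem, and to correct assertion (a).

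Section 2 fixes notation, Section 3 states the results and Section 4 gives the counterexamples. We close with a discussion. The proofs, which rely on no outside result, are in the appendices.

## 2. Algorithms and notation

Take particles $c_1<\dots<c_N$ with positive weights $w_1,\dots,w_N$ summing to 1. For an integer $M$ with $1\leqslant M<N$, define $\alpha$ by

$$\sum_{i=1}^N \min(1,w_i/\alpha)=M. \tag{1}$$

A *resampling algorithm* returns random weights $W_1,\dots,W_N\geqslant 0$, where $W_i$ is the total weight left at $c_i$. Particle $i$ *survives* if $W_i>0$. We call the algorithm

(a) *unbiased* if $E(W_i)=w_i$ for all $i$,

(b) *three valued* if $W_i\in\{0,\alpha,w_i\}$ for all $i$, and

(c) a *threshold algorithm* if it is unbiased, $W_i=w_i$ when $w_i\geqslant\alpha$, and $W_i\in\{0,\alpha\}$ when $w_i<\alpha$.

SOR makes one pass through the particles in increasing order, as set out in Appendix A. OR makes the same pass after shuffling. RC keeps the particles with $w_i\geqslant\alpha$, and independently gives each other particle weight $\alpha$ with probability $w_i/\alpha$ and weight 0 otherwise. As in Fearnhead and Liu (2007), its output is not normalized. All three are threshold algorithms (see Appendix A).

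Write $D_i=\sum_{j\leqslant i}(W_j-w_j)$, with $D_0=0$. The maximum Kolmogorov–Smirnov distance and the maximum interval distance are

$$\mathrm{mKSD}=\operatorname{ess\,sup}\,\max_i|D_i|,\qquad \mathrm{mID}=\operatorname{ess\,sup}\,\max_{i,k}|D_i-D_k|,$$

with $0\leqslant i,k\leqslant N$. For an algorithm with finitely many outputs, the essential supremum is the maximum over outputs of positive probability. By $D_0=0$ and the triangle inequality,

$$\mathrm{mKSD}\leqslant\mathrm{mID}\leqslant 2\,\mathrm{mKSD}. \tag{2}$$

## 3. Resampling error

### 3.1. Stratified optimal resampling

*Theorem 1.* SOR satisfies $\mathrm{mKSD}\leqslant\mathrm{mID}\leqslant\alpha$. In addition,

(a) every unbiased three-valued algorithm has $W_i=w_i$ almost surely whenever $w_i>\alpha$, and

(b) SOR minimizes both mKSD and mID over all threshold algorithms, and so in particular does at least as well as OR and RC.

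The proof is in Appendix B.

This contains theorem 1 of Fearnhead and Liu (2007), with their assertion (a) read in the unbiased three-valued setting. There the hypothesis $\mathrm{mKSD}\leqslant\alpha$ turns out to be unnecessary. Our error bound covers all intervals, and part (b) allows any dependence between the competitor's weights.

### 3.2. Arbitrary algorithms

For arbitrary algorithms, Appendix B of Fearnhead and Liu (2007) interprets assertion (a) as survival with probability 1. It argues that dropping particle $i$ forces $\mathrm{mKSD}\geqslant w_i$. Dropping the particle does move the cumulative error by $w_i$, but the move can be from $w_i/2$ to $-w_i/2$. The next result gives three ways of repairing the argument.

We call an algorithm *order blind* if no particle's survival probability changes when the particles, with their weights, are rearranged. Multinomial resampling, OR, RC and SOR have this property.

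*Theorem 2.* For any resampling algorithm, biased or not, particle $i$ survives with probability 1 in each of the following cases:

(a) $w_i>2\alpha$ and $\mathrm{mKSD}\leqslant\alpha$;

(b) $w_i>\alpha$ and $\mathrm{mID}\leqslant\alpha$;

(c) $w_i>\alpha$, the algorithm is order blind, and $\mathrm{mKSD}\leqslant\alpha$ for every ordering of the particles.

The proof is in Appendix C, and Section 4 shows that case (a) is sharp. By theorem 1 and case (b), all three assertions of Fearnhead and Liu hold with their original constant if mKSD is replaced by mID. In that version assertion (a), read as survival, covers arbitrary algorithms.

### 3.3. Stratified rejection control

SRC makes the same pass as SOR with a freely chosen $\alpha\in(0,1)$, and then divides the weights by their sum. Appendix D proves the following bound, which is due to Fearnhead and Liu (2007).

*Proposition 1.* The normalized weights of SRC satisfy $\mathrm{mKSD}\leqslant\alpha/(1-\alpha)$.

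## 4. Examples

The stratified resampling of Kitagawa (1996) divides $(0,1]$ into consecutive cells of lengths $w_1,\dots,w_N$. It draws one uniform point independently from each stratum $((m-1)/M,\,m/M]$, $m=1,\dots,M$, and gives each particle weight $1/M$ for every point in its cell. It is unbiased, preserves the total weight and leaves at most $M$ survivors.

Take $M=2$ and weights $(a,\,1-2a,\,a)$ with $\frac16\leqslant a<\frac14$. Equation (1) gives $\alpha=2a$, so $w_2>\alpha$. The weights $W_1$ and $W_3$ are independent, each being $\frac12$ with probability $2a$ and 0 otherwise, and $W_2=1-W_1-W_3$. Hence

$$D_1=W_1-a,\qquad D_2=a-W_3,\qquad D_3=0,$$

and so

$$\mathrm{mKSD}=\tfrac12-a\leqslant\alpha,\qquad \Pr(W_2=0)=4a^2>0.$$

For $a=\frac15$, a particle of weight 0.6 is dropped with probability 0.16, although $\alpha=0.4$ and $\mathrm{mKSD}=0.3$. This disproves the unrestricted form of assertion (a). For $a=\frac16$ we have $w_2=2\alpha$, so the condition $w_i>2\alpha$ in theorem 2 cannot be weakened even to $w_i\geqslant2\alpha$.

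Unbiasedness cannot be omitted from assertion (a) either. For $a=\frac15$, the fixed output $(\alpha,0,\alpha)$ is three valued, has $\mathrm{mKSD}=\alpha$ and drops the heavy particle.

## 5. Discussion

One identity accounts for the error bound of SOR, its optimality among threshold algorithms and the effect of normalization in SRC.

The optimality does not extend to all unbiased algorithms with at most $M$ survivors. Take $M=4$ and weights $(1,1,1,1,1,3)/8$, so that $\alpha=5/24$. Under SOR, $D_2$ has mean 0 and lies in $\{-1/24,\,1/6\}$, whence $\mathrm{mKSD}\geqslant1/6$. Kitagawa's algorithm has $\mathrm{mKSD}=1/8$, because each cumulative weight is an end point or a midpoint of a stratum. We leave open the problem of describing the best unbiased algorithm for given weights.

## Appendix A: The resampling pass

The following is the algorithm in Appendix A of Fearnhead and Liu (2007), with the successive values of the counter named. Draw $u_0$ uniformly from $(0,\alpha]$. For $i=1,\dots,N$, set

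$$(W_i,\,u_i)=\begin{cases}(w_i,\ u_{i-1}) & \text{if } w_i\geqslant\alpha,\\ (0,\ u_{i-1}-w_i) & \text{if } w_i<\alpha \text{ and } u_{i-1}>w_i,\\ (\alpha,\ u_{i-1}-w_i+\alpha) & \text{if } w_i<\alpha \text{ and } u_{i-1}\leqslant w_i.\end{cases}$$

For completeness we check that the pass is unbiased. Each update rotates the circle $\mathbb R/\alpha\mathbb Z$ by a fixed amount, so every $u_i$ is uniform. A particle with $w_i<\alpha$ therefore receives weight $\alpha$ with probability $w_i/\alpha$. This holds for any order of the particles, so SOR and OR are threshold algorithms. RC is one by definition.

## Appendix B: Proof of theorem 1

Each of the three cases in Appendix A keeps the counter in $(0,\alpha]$ and has $W_i-w_i=u_i-u_{i-1}$. Summing gives

$$D_i-D_k=u_i-u_k\in(-\alpha,\alpha), \tag{3}$$

which proves the bound.

For part (a), if $w_i>\alpha$ then $W_i\leqslant w_i$. As $E(W_i)=w_i$, equality holds almost surely.

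For part (b), fix $i$ and $k$, and let $x$ be any value that $D_i-D_k$ takes under SOR. Interchanging $i$ and $k$ if necessary, assume that $x\geqslant0$. Under another threshold algorithm, $D_i-D_k$ lies in $x+\alpha\mathbb Z$, since the two algorithms' weights differ by multiples of $\alpha$. It has mean 0, so it is non-negative with positive probability. It is then at least $x$, because by equation (3) $x$ is the least non-negative point of $x+\alpha\mathbb Z$. Maximizing over $x$ and over all pairs gives the result for mID, and using only the pairs that contain 0 gives it for mKSD. ∎

## Appendix C: Proof of theorem 2

Suppose that $\Pr(W_i=0)>0$. On this event $D_{i-1}-D_i=w_i$, so by inequality (2)

$$w_i\leqslant\mathrm{mID}\leqslant2\,\mathrm{mKSD}.$$

This rules out cases (a) and (b). In case (c), move the particle to the first position. This changes neither $\alpha$ nor the probability that the particle is dropped. Dropping it now gives $|D_1|=w_i>\alpha$, a contradiction. ∎

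## Appendix D: Error bound for stratified rejection control

Equation (3) holds for any $\alpha>0$. It shows that the unnormalized weights have sum $T=1+u_N-u_0>1-\alpha$. With $s_i=\sum_{j\leqslant i}w_j\in[0,1]$, it also gives

$$\frac1T\sum_{j\leqslant i}W_j-s_i=\frac{u_i-\{(1-s_i)u_0+s_iu_N\}}{T}.$$

The numerator is the difference of two points of $(0,\alpha]$, and proposition 1 follows. ∎

## References

Bolić, M., Djurić, P. M. and Hong, S. (2004) Resampling algorithms for particle filters: a computational complexity perspective. *EURASIP J. Appl. Signal Process.*, no. 15, 2267–2277.

Carpenter, J., Clifford, P. and Fearnhead, P. (1999) An improved particle filter for non-linear problems. *IEE Proc. Radar Sonar Navign*, **146**, 2–7.

Cohen, E., Cormode, G. and Duffield, N. (2011) Structure-aware sampling: flexible and accurate summarization. *Preprint* arXiv:1102.5146.

Daubechies, I. and DeVore, R. (2003) Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma–delta modulators of arbitrary order. *Ann. Math.*, **158**, 679–710.

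Doerr, B. (2004) Global roundings of sequences. *Inform. Process. Lett.*, **92**, 113–116.

Doerr, B. (2006) Generating randomized roundings with cardinality constraints and derandomizations. In *Proc. STACS 2006*. Berlin: Springer.

Fearnhead, P. and Clifford, P. (2003) On-line inference for hidden Markov models via particle filters. *J. R. Statist. Soc.* B, **65**, 887–899.

Fearnhead, P. and Liu, Z. (2007) On-line inference for multiple changepoint problems. *J. R. Statist. Soc.* B, **69**, 589–605.

Gerber, M., Chopin, N. and Whiteley, N. (2019) Negative association, ordering and convergence of resampling methods. *Ann. Statist.*, **47**, 2236–2260.

Kitagawa, G. (1996) Monte Carlo filter and smoother for non-Gaussian nonlinear state space models. *J. Computnl Graph. Statist.*, **5**, 1–25.

Li, Y., Wang, W., Deng, K. and Liu, J. S. (2022) Stratification and optimal resampling for sequential Monte Carlo. *Biometrika*, **109**, 181–194.

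Liu, J. S., Chen, R. and Wong, W. H. (1998) Rejection control and sequential importance sampling. *J. Am. Statist. Ass.*, **93**, 1022–1031.

Madow, W. G. (1949) On the theory of systematic sampling, II. *Ann. Math. Statist.*, **20**, 333–354.

Szegedy, M. and Thorup, M. (2007) On the variance of subset sum estimation. *Preprint* arXiv:cs/0702029.
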